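# Quartic lifting of smooth functions and its complexity consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every efficiently computable function with Lipschitz continuous third derivative is, on a bounded region and up to accuracy $\epsilon$, the partial minimum of an explicit polynomial of degree four. The number of new variables and the size of the coefficients are polynomial in $\log(1/\epsilon)$, and the lifting creates no false approximate stationary points. Functions with Lipschitz continuous gradient or Hessian can be lifted too, with a distortion that we show to be optimal. As a consequence, and without any complexity hypothesis, smoothness of order above three does not improve the exponent of $1/\epsilon$ in the running time of nonconvex minimization. Any improvement of the exponent $4/3$ for quartic polynomials would also improve on the gradient method and on the cubic Newton method, each on its own problem class.

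**Key words.** Nonconvex optimization – Cubic regularization – Tensor methods – Quartic polynomials – Exact penalties – Running time

## 1. Introduction

*Motivation.* Consider the problem of finding a point with $\|f'(x)\|\le\epsilon$ for a smooth function $f$ that is bounded below on $R^n$. The gradient method needs $O(\epsilon^{-2})$ iterations. Nesterov and Polyak [19] showed that, for Lipschitz continuous Hessians, cubic regularization needs only $O(\epsilon^{-3/2})$. They also showed that its nonconvex auxiliary problem can be solved by linear algebra. Hence their bound holds for the *running time*, up to a factor polynomial in $n$.

It is natural to ask how far this progression continues. The known results fall into three groups.

- *Evaluation complexity.* If the $p$th derivative is Lipschitz continuous, then $O(\epsilon^{-(p+1)/p})$ evaluations suffice [7], and this is optimal in high dimension [8]. These bounds ignore the cost of the auxiliary problems.
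- *Implementable schemes.* For convex functions, tensor steps are convex problems [18]. Steps of any order with fast local convergence can be computed by semidefinite programming [1]. For the global nonconvex problem, the best running time known to us is due to Hinder [14]. It is $\tilde O(\mathrm{poly}(n)\,\epsilon^{-4/3})$ for Lipschitz continuous first and third derivatives.
- *Hardness.* Several problems on critical points of polynomials are NP-hard [2, 4]. Finding stationary points of general smooth functions is complete for the local search class PLS [15]. Closest to our work are [6, 10], where circuits are simulated by polynomials of low degree on a box. These simulations work at exponentially small accuracy, and they do not control the exponent of $1/\epsilon$.

In this paper we show that the progression stops at order three, because quartic polynomials already contain all problems of this smoothness. Given a program for $f$ and a resolution $\delta$, we construct a quartic polynomial $F(x,\xi)$ with

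$$\min_\xi F(x,\xi)=f(x)+O(\delta^4).$$

For each $x$, the minimizer $\xi(x)$ is the only stationary point in $\xi$. Wherever $F'_\xi$ is small, $F'_x$ is close to $f'(x)$. The dimension, the coefficients and the Lipschitz constant of $\xi(x)$ are all polynomial in the size of the program and in $\log(1/\delta)$.

Let $a_p$ be the best exponent of $1/\epsilon$ in the running time for smoothness of order $p$, and let $a_Q$ be the same exponent for quartic polynomials (see Section 4). The lifting gives

$$a_1\le\tfrac32a_Q,\qquad a_2\le\tfrac98a_Q,\qquad a_3=a_4=a_5=\dots=a_Q. \tag{1.1}$$

The value $a_Q=\frac43$ corresponds exactly to the classical exponents $2$ and $\frac32$.

The starting observation is that the scaling $F\mapsto a^4F(\cdot/a)$ preserves the fourth derivative. So a variable of amplitude $2^{-j}$ can carry a term of size $2^{-4j}$. This is the size of the details of $f$ at scale $2^{-j}$. Three difficulties remain. The small variables must track the position of $x$ at their own scale. They must run an arbitrary program without creating stationary points. Finally, the penalties must be exact, since we need exponential accuracy from weights of polynomial size.

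Several ingredients are classical. Geometrically scaled variables appear in Kupka's example [17] and in Assouad's embedding [5]. Our frequency doubling is a complex version of Nesterov's Chebyshev–Rosenbrock function (see [13]). We also use linear representations of formulas in the spirit of [20], and the exact penalties of Fletcher [11] and of Di Pillo and Grippo [9].

*Contents.* Section 2 represents formulas of bounded depth by quartic polynomials. Section 3 contains the main result, the lifting theorem, and proves its sharpness. In Section 4 we derive (1.1). For second-order stationary points we also prove the reverse inequality for $p=2$, by passing through discrete local search. Section 5 discusses the scope of the results.

*Notation.* Norms are Euclidean or induced by the Euclidean norm. We write $L_p(f)$ for the Lipschitz constant of the $p$th derivative $f^{(p)}$. A *quartic* is a polynomial of degree at most four with rational coefficients. We identify $\mathbb C$ with $R^2$, and apply scalar functions to vectors coordinatewise. We fix the step function

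$$\vartheta(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}},\quad 0<t<1,$$

extended by $0$ for $t\le0$ and by $1$ for $t\ge1$.

A function on $R^n$ has *size* $s\ge n$ if it is given by a program of length at most $s$ with the following property. For a dyadic point of bit length at most $\ell$, it returns the value with error $2^{-\ell}$ in time $(s+\ell)^{c}$. The constant $c$ is fixed, and large enough to cover quartics. If $L_p(f)\le1$, the derivatives up to order $p$ are also computable in polynomial time, by difference formulas that are exact in degree $p$.

The letter $B$ denotes a quantity bounded by a polynomial in $s$ and in the logarithm of the inverse accuracy. The letter $C$ denotes a quantity bounded by a polynomial in $n$. Both may increase from one occurrence to the next. We use subscripts when the order of the choices matters.

## 2. Quartic representation of simple functions

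**Definition 1.** *A function $\varphi\in C^\infty(R^d)$, $d\le4$, is* elementary *if it vanishes outside $[-B,B]^d$, satisfies*

$$|\partial^\alpha\varphi|\le B^{|\alpha|+1}(|\alpha|!)^2\quad\text{for all }\alpha, \tag{2.1}$$

*and is computable with error $2^{-\ell}$ in time polynomial in $B$ and $\ell$. A function is* simple *if it is obtained from the constant $1$ in a bounded number of rounds of two operations:*

- *a linear combination of at most $B$ simple functions, with rational coefficients of modulus and bit length at most $B$;*
- *a substitution of variables or simple functions into an elementary function.*

Condition (2.1) defines a Gevrey class. This class contains $\vartheta$ and is closed under products and compositions, with polynomial dependence of the constants. All our cut-off functions are taken from it.

A simple function and its derivatives of any fixed order are bounded by $B$ on the whole space. Hence products of two simple functions are simple. If $g$ is simple, then so are its partial derivatives, $\vartheta(g)$, and $1/g$ when $g\ge1$.

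**Lemma 1.** *Let $g(y)$ be simple and $\eta\ge2^{-B}$. In time $B$ we can construct rational vectors $b,c$ and a square matrix $A(y)$, whose entries are rational affine functions of the variables occurring in $g$, with the following properties.*

1. *The order of $A$, all coefficients, and $\sup_y\|A(y)^{-1}\|$ are at most $B$.*
2. *For $\hat g=c^TA^{-1}b$, the difference $\hat g-g$ and its derivatives up to order three are bounded by $\eta$ on the whole space.*

*Proof.* Allow complex data for the moment. Call $c^TA^{-1}b$ a *resolvent* if Item 1 holds. Conjugates and linear combinations of resolvents are resolvents, the latter with block-diagonal matrices.

Let $g_l=c_l^TA_l^{-1}b_l$, $1\le l\le m\le B$, be resolvents with $|g_l|\le1$. Their product equals $c_m^Tu_m$, where

$$A_1u_1=b_1,\qquad A_lu_l-b_lc_{l-1}^Tu_{l-1}=0,\quad l\ge2.$$

For $l>k$, the block $(l,k)$ of the inverse matrix of this system is $A_l^{-1}b_l\,g_{l-1}\cdots g_{k+1}\,c_k^TA_k^{-1}$. So the product is a resolvent.

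Next, put $\tau(t)=(1+it)/(1-it)$. If $t$ is a variable, then $\tau=2(1-it)^{-1}-1$ is a resolvent. If $t=c^TA^{-1}b$ is a real resolvent, then

$$(A-ibc^T)^{-1}=A^{-1}+\frac{iA^{-1}bc^TA^{-1}}{1-it},\qquad \tau(t)=1+2i\,c^T(A-ibc^T)^{-1}b.$$

Since $|1-it|\ge1$, the function $\tau(t)$ is again a resolvent. In both cases $|\tau|=1$.

Let $\varphi(t_1,\dots,t_d)$ be elementary. Substitute $t_l=\tan(\theta_l/2)$, so that $\tau(t_l)=e^{i\theta_l}$. We get a periodic function satisfying (2.1) with a larger $B$. Integration by parts bounds its Fourier coefficients by $B\exp(-\sqrt{|k|/B})$. Thus a trigonometric polynomial of degree $B$ approximates it, with three derivatives, to any prescribed accuracy $2^{-B}$. Rational coefficients of sufficient accuracy are obtained by a discrete Fourier transform.

This polynomial is a linear combination of products of the $\tau(t_l)$ and their conjugates. So its real part is a resolvent. Since $\arctan$ has bounded derivatives, the approximation holds on all of $R^d$.

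We apply this construction round by round. Each round multiplies the errors by at most $B$ and increases the bounds polynomially. Finally, we separate real and imaginary parts to get real data. □

A resolvent is an exact partial minimum of a quartic. We use the augmented Lagrangian of [9].

**Lemma 2.** *Let $\ell(y)$ be affine. Put $e_1=A(y)u-\ell(y)b$, $e_2=A(y)^Tv-c$, and*

$$\Gamma(y,u,v)=\langle c,u\rangle-\langle v,e_1\rangle+N(\|e_1\|^2+\|e_2\|^2).$$

*Then $\Gamma$ is a polynomial of degree at most four, and*

$$\Gamma=\ell\hat g-\langle e_2,A^{-1}e_1\rangle+N(\|e_1\|^2+\|e_2\|^2). \tag{2.2}$$

*Proof.* The residuals are quadratic in $(y,u,v)$. For (2.2), substitute $u=A^{-1}(\ell b+e_1)$ and $v=A^{-T}(c+e_2)$. □

## 3. The lifting theorem

In this section $p\in\{1,2,3\}$, $K\ge1$ is an integer, and

$$\nu=p+1,\qquad\delta=2^{-K},\qquad\rho=\delta^{\nu/4}.$$

Note that $\rho=\delta$ for $p=3$.

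**Theorem 1.** *Let $f$ have size $s$, satisfy $L_p(f)\le1$, and vanish outside $[\frac14,\frac34]^n$. In time $B=\mathrm{poly}(s,K)$ we can construct a quartic $F(x,\xi)$, with coefficients bounded by $B$, that has the following properties.*

1. *For every $x\in R^n$, the function $F(x,\cdot)$ has exactly one stationary point $\xi(x)$. It is a nondegenerate global minimum, and $\|\xi'(x)\|\le B\rho/\delta$.*
2. *The function $\hat f(x)=F(x,\xi(x))$ satisfies*
$$\|\hat f^{(m)}(x)-f^{(m)}(x)\|\le C\delta^{\nu-m},\qquad x\in R^n,\quad0\le m\le\min\{p,2\}.$$
3. *Let $\|F'_\xi(x,\xi)\|\le t\rho^3$ with $t\le1/B$. Then*
$$F(x,\xi)-\hat f(x)\le Bt^2\delta^\nu,\qquad\|F'_x(x,\xi)-\hat f'(x)\|\le Bt\delta^{\nu-1}.$$
*Moreover, there is a matrix $Z$, $\|Z\|\le B\rho/\delta$, such that for all $h\in R^n$ and $d=(h,Zh)$,*
$$|\langle F''(x,\xi)d,d\rangle-\langle\hat f''(x)h,h\rangle|\le Bt\delta^{\nu-2}\|h\|^2.$$
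4. *For dyadic $x$, a point $\xi$ with $F(x,\xi)\le\hat f(x)+\delta^\nu$ is computable in polynomial time.*

By Item 1, the stationary points of $F$ and $\hat f$ are in one-to-one correspondence. Corresponding Hessians have the same number of negative eigenvalues, since $\hat f''$ is a Schur complement of $F''$. The four items are unaffected if we add a function of $x$ to both $f$ and $F$.

The proof occupies Sections 3.1–3.5.

### 3.1. Decomposition into scales

Let $\bar f$ be the 1-periodic extension of $f$ from the unit cube. Fix a nondecreasing Gevrey function $\beta$ that equals $0$ for $t\le0$, $t$ on $[\frac14,\frac34]$, and $1$ for $t\ge1$. Then $f=\bar f\circ\beta$.

Let $\bar n$ be a power of two with $n<\bar n\le2n$. Consider the shifts $\sigma\in\{0,\frac1{\bar n},\dots,1-\frac1{\bar n}\}$. Let $d\ge0$ be a 1-periodic cut-off function, equal to $1$ within distance $\frac1{4\bar n}$ of the integers and to $0$ at distance at least $\frac1{2\bar n}$. For $Y\in R^n$, put

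$$\tilde\chi_\sigma(Y)=1-\vartheta\Big(\sum_{a=1}^nd(Y_a-\sigma)\Big),\qquad\chi_\sigma=\tilde\chi_\sigma\Big/\sum_\tau\tilde\chi_\tau.$$

Each coordinate contributes to at most one shift. Since $\bar n>n$, the denominator is at least one. Thus the $\chi_\sigma$ form a partition of unity, with derivatives of fixed order bounded by $C$. If $\chi_\sigma(Y)\ne0$, then all $Y_a-\sigma$ are farther than $\frac1{4\bar n}$ from the integers.

A *$\sigma$-cell of level $l$* is a cube $\Delta=2^{-l}(k+\sigma\mathbf 1+[0,1)^n)$, where $k\in Z^n$. For $1\le l\le K$, let $T_\Delta$ be the Taylor polynomial of $\bar f$ of degree $p$ at the corner of $\Delta$. We compute its coefficients as dyadic numbers with error at most $\delta^4$, using only $k$ modulo $2^l$. For $l=0$, put $T_\Delta=0$. In all cases,

$$\|(\bar f-T_\Delta)^{(m)}\|\le C2^{-l(\nu-m)}\ \text{ on }\Delta,\qquad0\le m\le p. \tag{3.1}$$

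Define $P_l(x)=\sum_\sigma\chi_\sigma(2^lx)T_\Delta(x)$, where $\Delta$ is the $\sigma$-cell of level $l$ containing $x$. Then $P_0=0$, and the Leibniz rule gives

$$\|(P_K\circ\beta-f)^{(m)}\|\le C\delta^{\nu-m},\qquad0\le m\le p. \tag{3.2}$$

We write $P_K=\sum_{j=0}^{K-1}2^{-\nu j}g_j$, where

$$g_j(x)=2^{\nu j}(P_{j+1}-P_j)(x)=\sum_{\sigma,\tau}\chi_\sigma(2^jx)\chi_\tau(2^{j+1}x)\sum_{|\alpha|\le p}c_\alpha\{2^jx-\sigma\mathbf 1\}^\alpha. \tag{3.3}$$

Here braces denote the fractional part. The $c_\alpha$ are the coefficients of $2^{\nu j}(T_{\Delta'}-T_\Delta)$, where $\Delta$ is the $\sigma$-cell of level $j$ and $\Delta'$ is the $\tau$-cell of level $j+1$ containing $x$.

By (3.1), $|c_\alpha|\le C$. These numbers are dyadic. A Boolean circuit of size $B$ computes them exactly, in a fixed-point format, from the bits of the two cell indices. So each $c_\alpha$ is an affine function of the output bits, with coefficients bounded by $C$.

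We represent each $g_j$ using its own variables. Let us fix $j$ and put $X=2^jx$.

### 3.2. Frequency doubling

Let $\kappa:\mathbb C\to[0,1]$ be a radial elementary function that vanishes near the origin and equals one near the unit circle. We choose it with $|d\kappa/d\ln|\zeta||\le1$. Define

$$\Psi(\zeta)=\kappa(\zeta)\,\zeta^2/|\zeta|.$$

The singular values of $\Psi'$ are $2\kappa$ and $|\kappa+d\kappa/d\ln|\zeta||$. Hence $\|\Psi'\|\le2$ everywhere.

Put $\zeta_0=\exp(2\pi i\beta(x))$, which is a simple function of $x$. Introduce variables $\zeta_1,\dots,\zeta_j\in\mathbb C^n$ and the residuals

$$r_k=2^{\nu(j-k)/2}\big(\zeta_k-\Psi(\zeta_{k-1})\big).$$

The pair $(X,r)$ determines all $\zeta_k$. For $r=0$ we have $\zeta_k=\exp(2\pi i\,2^k\beta(x))$.

**Lemma 3.** *The derivatives of orders $1,2,3$ of $\zeta_k$ with respect to $(X,r)$ are bounded by $B2^{k-j}$ on the whole space.*

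*Proof.* Consider one coordinate. Let $2^{k-j}d_m(k)$ be the supremum of the norm of its $m$th derivative. Then $d_m(0)=O(1)$. Differentiate the relation $\zeta_k=\Psi(\zeta_{k-1})+2^{\nu(k-j)/2}r_k$. Since $\nu\ge2$ and $\|\Psi'\|\le2$, we get

$$d_1(k)\le d_1+1,\qquad d_2(k)\le d_2+O(d_1^2),\qquad d_3(k)\le d_3+O(d_1d_2+d_1^3),$$

where the right-hand sides are taken at $k-1$. So all $d_m(k)$ are polynomial in $K$. □

### 3.3. Running a circuit

If we smooth the gates of a circuit one by one, the sensitivity can grow exponentially with the depth. We avoid this by a smoothing in which, at every point, at most one gate has a nonzero gradient.

**Lemma 4.** *Let $t_1,\dots,t_m$, $m\le B$, be simple functions of $(y,z)$, where $t_h$ depends on $z\in R^m$ only through $z_1,\dots,z_{h-1}$. There is a map $\Phi(y,z)$ with simple components such that:*

1. *The equation $z-\Phi(y,z)=e$ has a unique solution $z(y,e)$. Its derivatives of orders $1,2,3$ are bounded by $B$ on the whole space.*
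2. *If $\bar z\in\{-1,1\}^m$ and $\bar z_ht_h(y,\bar z)\ge1$ for all $h$, then $z(y,0)=\bar z$.*

*Proof.* Put

$$q_h=m+1-h-(m+1)\sum_{l\le h}\big(1-\vartheta(2t_l^2-1)\big),\qquad\Phi_h=\vartheta(q_h)\big(2\vartheta(t_h+\tfrac12)-1\big).$$

The system is triangular, so it has a unique solution. Under the assumption of Item 2, all $q_h\ge1$ and $\Phi(y,\bar z)=\bar z$.

The second factor of $\Phi_h$ has a nonzero gradient only if $|t_h|<\frac12$. In that case $q_h<0$, and the first factor vanishes nearby. Hence $\Phi_h'\ne0$ implies $0<q_h<1$. Since $q_{h+1}\le q_h-1$, this can hold for at most one $h$.

Thus $\Phi'_z$ is strictly triangular and has at most one nonzero row. Its square is zero, and $(I-\Phi'_z)^{-1}=I+\Phi'_z$. Item 1 follows by implicit differentiation. □

We encode a bit $b$ by $(-1)^b$. Let $[\cdot]$ be an elementary function with $[z]=\operatorname{sign}z$ for $\frac12\le|z|\le2$. The sign of the test $1-[z_k]-[z_l]$ is a universal Boolean gate. So Lemma 4 applies to any circuit, once its input bits are available.

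Let us read these bits from the $\zeta_k$. Let $l\in\{j,j+1\}$, $l\ge1$, and assume that $r=0$ and $\chi_\sigma(2^l\beta(x))\ne0$. Fix a coordinate $a$ and write, in binary,

$$\beta(x_a)-2^{-l}\sigma=0.b_1b_2\ldots\pmod1.$$

The cell index has the bits $b_1,\dots,b_l$. The angle $\phi_k=2\pi\cdot0.b_{k+1}b_{k+2}\ldots$ differs from $\arg\zeta_{k,a}$ by a known constant. So its sine and cosine are given by elementary functions of $\zeta_{k,a}$. We read the bits from the last one to the first, using

$$(-1)^{b_l}\,2\bar n\sin\phi_{l-1}\ge1,\qquad(-1)^{b_{k+1}}\big(\sin\phi_k+(-1)^{b_{k+2}}\cos\phi_k\big)\ge1.$$

The first inequality holds because the point is away from the cell boundary. In the second one, the left-hand side equals $|\sin\phi_k|+|\cos\phi_k|$. Both are tests of the form required in Lemma 4.

For every pair $(\sigma,\tau)$, we apply Lemma 4 to these reading gates followed by the circuit for the $c_\alpha$. We collect the variables and maps of all pairs into $z$ and $\Phi$.

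Now we rewrite (3.3) as a simple function $Q(\zeta_j,z)$. First, smooth the fractional parts near the integers, where the weights vanish. Next, replace each periodic function $\varphi(2^jx_a)$ by $\kappa(\zeta_{j,a})\varphi(\arg\zeta_{j,a}/2\pi)$. Finally, read the output bits through $[\cdot]$. Then

$$r=0,\ \ z=\Phi\quad\Longrightarrow\quad Q=g_j(\beta(x)),\quad Q'_z=0. \tag{3.4}$$

Indeed, a pair with zero weight contributes to neither quantity. For any other pair, the variables $z$ have their correct values $\pm1$, near which $[\cdot]$ is constant.

### 3.4. An exact penalty

A quadratic penalty for $r$ is not exact, because $Q$ depends on $\zeta_j$. We add a multiplier term as in [11]. For $a=1,\dots,n$, define

$$\Theta_a=\big\langle Q'_{\zeta_{j,a}},\,i\kappa(\zeta_{j,a})\zeta_{j,a}\big\rangle,\qquad\omega_{k,a}=\kappa(\zeta_{k,a})\operatorname{Im}\big(\overline{\Psi(\zeta_{k-1,a})}\,\zeta_{k,a}\big).$$

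These functions are simple. Introduce a variable $\mu\in R^n$, and put

$$E=\sum_{k=1}^j2^{j-k}\omega_k,\qquad D=Q-\langle\mu,E\rangle,\qquad w=(r,\ z-\Phi,\ \mu-\Theta).$$

For fixed $x$, the map $(\zeta,z,\mu)\mapsto w$ is a triangular diffeomorphism. So all our objects are functions of $(X,w)$.

**Lemma 5.** *The derivatives of orders $1,2,3$ with respect to $(X,w)$ are bounded by $B$ for $z$ and $\mu$, and by $B_1(1+\|w\|)$ for $D$. Moreover,*

$$D(X,0)=g_j(\beta(x)),\qquad D'_w(X,0)=0. \tag{3.5}$$

*Proof.* Lemmas 3 and 4 bound these derivatives of $z$, $Q$, $\Theta$ and $\mu$ by $B$. By Lemma 3, the same holds for $2^{j-k}\omega_k$, and hence for $E$. Since $E=0$ for $r=0$, we have $\|E\|\le B\|w\|$. Also $\|\mu\|\le B(1+\|w\|)$. This gives the bound for $D$.

Let $w=0$, fix $x$, and put $\theta_k=\arg\zeta_k$. Near the unit circle, $\Psi$ doubles the argument. Therefore $d\theta_k=2\,d\theta_{k-1}+d\omega_k$ and $d\theta_0=0$. Hence $d\theta_j=dE$.

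Near this point, $Q$ does not depend on the moduli $|\zeta_{j,a}|$. So (3.4) gives $dQ=\langle\Theta,d\theta_j\rangle=\langle\mu,dE\rangle$. Since $E=0$, we get $dD=0$. □

Put $\Lambda=2(B_1+3)$, with $B_1$ an integer, and $G=\Lambda\|w\|^2+D$.

### 3.5. Passing to a polynomial

*Construction.* Assign the index $0$ to $x$, the index $k$ to $\zeta_k$, and the index $j$ to $z$ and $\mu$. Expand the squares in $G$. We get the squares of the new variables, with the coefficient $\Lambda2^{\nu(j-k)}$ for index $k$, and at most $B$ terms

$$2^{\nu(j-k)}\,\ell\,g. \tag{3.6}$$

Here $g$ is a simple function of variables of index at most $k$. The factor $\ell$ is either $1$, or a new variable of index $k$, or $2^{(\nu-1)(k-j)}\mu_a$.

In each term (3.6), replace $\ell g$ by the polynomial $\Gamma$ of Lemma 2, with its own variables $u,v$ of index $k$. The parameters $\eta$ and $N$ are chosen below. Multiply the resulting quartic by $2^{-\nu j}$. Finally, write each new variable of index $k$ as a coordinate of a vector $\xi_j$ divided by

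$$a_k=2^{-\lfloor\nu k/4\rfloor}.$$

This defines $F_j(x,\xi_j)$. We put $F=\sum_jF_j$ and $\xi=(\xi_0,\dots,\xi_{K-1})$.

Let us check the coefficients. A term of index $k$ is $2^{-\nu k}$ times a quartic in $(x,\xi_j)/a_k$ with coefficients bounded by $B$. For the terms containing $\mu$, this follows from $2^{(\nu-1)(k-j)}a_k/a_j\le2$. Since $2^{-\nu k}\le a_k^4\le1$, all coefficients of $F$ are bounded by $B$.

*Normal form.* Let $\bar w$ collect the vectors $\sqrt N\,2^{\nu(j-k)/2}(e_1,e_2)$ of all terms (3.6), and put $W=(w,\bar w)$. For fixed $x$, the map $\xi_j\mapsto W$ is a diffeomorphism. Write its inverse as $\xi_j=a_j\Xi(X,W)$. By (2.2),

$$H(X,W):=2^{\nu j}F_j=\Lambda\|w\|^2+\|\bar w\|^2+D+\mathcal R+\langle M\bar w,\bar w\rangle. \tag{3.7}$$

Here $\mathcal R(X,w)=\sum2^{\nu(j-k)}\ell(\hat g-g)$. The symmetric matrix $M(X,w)$ consists of the blocks $-A^{-1}/2N$ and their transposes.

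Let $\bar\eta=\delta^4/B_2$, where $B_2$ is a sufficiently large polynomial in $B_1$ and $K$. By Lemmas 3 and 5, we can choose $\eta=2^{-4K}\bar\eta/B$ so that $\mathcal R$ and its derivatives up to order three are bounded by $\bar\eta(1+\|w\|)$. This fixes the matrices $A$. Then we choose $N\le B$ so that $M$ and its derivatives up to order three are bounded by $\frac1{100}$.

We also need bounds for $\Xi$. In a term of index $k$, the derivatives of $A^{-1}$, $\ell$, $e_1$ and $e_2$ with respect to $(X,W)$ are bounded by $B2^{k-j}$. Further, $|\ell|\le B(1+\|w\|)$ and $a_k/a_j\le2^{j-k+1}$. Recall that $u=A^{-1}(\ell b+e_1)$ and $v=A^{-T}(c+e_2)$. Together with Lemmas 3 and 5, this gives

$$\|\Xi'_{\bar w}\|\le B_3,\qquad\|\Xi'\|+\|\Xi''\|\le B_3(1+\|W\|). \tag{3.8}$$

**Lemma 6.** *The function $H(X,\cdot)$ is coercive, and $H''_{WW}\succeq I$ for $\|W\|\le1$. Put $\gamma=2^{\nu j}a_j\|F'_{\xi_j}(x,\xi)\|$. If $B_3\gamma\le\frac12$, then $\|W\|<1$.*

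*Proof.* We have $|(D+\mathcal R)(X,w)-(D+\mathcal R)(X,0)|\le(B_1+1)(\|w\|+\frac12\|w\|^2)$, which gives coercivity. On the unit ball, the Hessian of $D+\mathcal R$ has norm at most $2B_1+2$, and it acts only on $w$. The Hessian of the last term in (3.7) has norm at most $\frac7{100}$. Hence $H''_{WW}\succeq I$.

By (3.8) and the chain rule,

$$\|\bar w\|\le\|2(I+M)\bar w\|=\|H'_{\bar w}\|\le B_3\gamma\le\tfrac12.$$

Using (3.8) again, we get $\|H'_w\|\le1+\|w\|$. Now (3.7) yields $2\Lambda\|w\|\le(B_1+3)(1+\|w\|)$. Thus $\|w\|\le\frac13$. □

*Proof of Theorem 1.* By Lemma 6, $H(X,\cdot)$ has a unique stationary point $W_*(X)$, and it is a nondegenerate global minimum. Implicit differentiation gives $\|W_*'\|+\|W_*''\|\le B$. Since $2^ja_j\le2\rho/\delta$, Item 1 follows from (3.8).

Put $H_*(X)=H(X,W_*(X))$. By (3.5), $H'_W(X,0)$ and $H''_{WX}(X,0)$ have norms at most $\bar\eta$. In particular, $\|W_*\|\le\bar\eta$. At the point $(X,W_*)$ we have

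$$H_*'=H'_X,\qquad H_*''=H''_{XX}-H''_{XW}(H''_{WW})^{-1}H''_{WX}.$$

On the unit ball, the derivatives of $H$ of orders $1,2,3$ are $O(B_1+1)$. So, by the choice of $B_2$, the difference $H_*(X)-g_j(\beta(x))$ and its first two derivatives in $X$ are at most $\delta^4/K$. Since $\hat f(x)=\sum_j2^{-\nu j}H_*(2^jx)$ and $\nu\ge2$, Item 2 follows from (3.2).

Under the assumption of Item 3, we have

$$\gamma\le2t(2^j\delta)^{3\nu/4}. \tag{3.9}$$

So Lemma 6 applies. By strong convexity, the vector $V=W-W_*(X)$ satisfies $\|V\|\le\|H'_W\|\le B\gamma$, and $H-H_*\le B\gamma^2$.

Keep $V$ fixed, and consider the map $Y(X)=\Xi(X,W_*(X)+V)$. At our point, its first two derivatives are bounded by $B$. The first two derivatives of $H(X,W_*(X)+V)$ differ from those of $H_*$ by at most $B\gamma$. On the other hand, this function equals $2^{\nu j}F_j(x,a_jY(2^jx))$. When we differentiate the latter expression, the terms containing $F'_{\xi_j}$ contribute at most $B\gamma$.

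Therefore, with $Z_j=2^ja_jY'$, block $j$ contributes at most

$$B2^{-\nu j}\gamma^2,\qquad B2^{-(\nu-1)j}\gamma,\qquad B2^{-(\nu-2)j}\gamma\|h\|^2$$

to the three errors in Item 3. Insert (3.9), use $3\nu/4\ge\nu-1$, and sum over $j$. This proves Item 3.

For Item 4, note that $H(X,0)-H_*(X)\le\bar\eta^2$. The point with $W=0$ is given by at most $B$ explicit assignments, each with Lipschitz constant at most $B$. So polynomially many bits suffice to compute it to the required accuracy. □

### 3.6. Sharpness

The degree in Theorem 1 cannot be lowered, since a cubic polynomial that is bounded below is a convex quadratic. The factor $\rho/\delta$ is also optimal.

**Proposition 1.** *If $y$ and $\bar y$ are local minima of a function $F$, then*

$$|F(y)-F(\bar y)|\le\tfrac1{10}L_3(F)\|y-\bar y\|^4.$$

*Proof.* Put $\varphi(t)=F(y+t(\bar y-y))$, $a=\varphi''(0)\ge0$, $b=\varphi'''(0)$ and $L=L_3(F)\|y-\bar y\|^4$. Since $\varphi'(0)=\varphi'(1)=0$, we have $|a+\frac b2|\le\frac L6$. Hence

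$$\varphi(1)-\varphi(0)\ge\tfrac a2+\tfrac b6-\tfrac L{24}\ge\tfrac a6-\tfrac{7L}{72}\ge-\tfrac L{10}.$$

Now exchange the two points. □

Take a smooth compactly supported function $\varphi$ of one variable, with $L_p(\varphi)\le1$ and two strict local minima of different values. Put $f(x)=(k\delta)^\nu\varphi((x-\frac12)/k\delta)$, where $k$ is a large constant. Any continuous $\hat f$ within $C\delta^\nu$ of $f$ has two local minima at distance $O(\delta)$ whose values differ by at least $\rho^4$.

If $\hat f=\min_\xi F$, these points lift to local minima of $F$. By Proposition 1, they are at distance at least $\rho/L_3(F)^{1/4}$. Thus *three is the least order of smoothness that permits a lifting with polylogarithmic distortion*.

## 4. Running time on specific problem classes

Let $\mathcal C_p$ be the class of functions given by programs and satisfying

$$f(0)-\inf f\le1,\qquad L_k(f)\le1\ \text{ for }\ \min\{p,3\}\le k\le p.$$

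Let $\mathcal Q$ be the class of quartics in $\mathcal C_3$, given by their coefficients. Then $\mathcal Q\subset\mathcal C_p\subset\mathcal C_3$ for all $p\ge3$.

For $\epsilon\in(0,1]$, we call $x$ an *$\epsilon$-solution* if

$$f(x)\le f(0)+\epsilon,\qquad\|f'(x)\|\le\epsilon.$$

The first condition holds for any descent method. For $p\ge2$, a *second-order $\epsilon$-solution* also satisfies $f''(x)\succeq-\epsilon^{1/2}I$ on $\mathcal C_2$, or $f''(x)\succeq-\epsilon^{2/3}I$ on the smoother classes. Up to constants, the first tolerance is that of [19], and the second is that of [14].

Define $a_p$ as the infimum of the numbers $a$ for which an $\epsilon$-solution can be found on $\mathcal C_p$ in time $B\epsilon^{-a}$. Define $a_Q$ in the same way for $\mathcal Q$. The exponents for second-order solutions are $\bar a_p$ and $\bar a_Q$. All reductions below are deterministic, so the results hold both for deterministic and for randomized algorithms.

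### 4.1. Smooth functions

**Theorem 2.** *Let $p\in\{1,2,3\}$ and $f\in\mathcal C_p$. In time $B$ we can construct a quartic $F_0\in\mathcal Q$, an accuracy*

$$\epsilon_0\ge\epsilon^{3(p+1)/(4p)}/B,$$

*and an affine map that takes every $\epsilon_0$-solution for $F_0$ to an $\epsilon$-solution for $f$. For $p\ge2$, it takes second-order solutions to second-order solutions. Consequently, relations (1.1) hold, and those with $p\ge2$ hold also for $\bar a_p$ and $\bar a_Q$.*

*Proof.* We first localize the problem. Put

$$g(x)=f(x)+\tfrac\epsilon4\big(\sqrt{1+\|x\|^2}-1\big).$$

This changes the gradient and the Hessian by at most $\epsilon/4$. Choose $R\in[16/\epsilon,256/\epsilon]$ such that $8R$ is a power of $16$. Then $g(x)>f(0)+2$ for $\|x\|\ge R$.

Let $P$ be a rational approximation of the Taylor polynomial of $g$ of degree $p$ at the origin, with

$$\|(g-P)^{(m)}(x)\|\le c_1(1+\|x\|)^{\nu-m},\qquad m\le p.$$

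Here and below, $c_1$ and $c_2$ are absolute integer constants. The quartic $q=P+16c_1R^{\nu-4}\|x\|^4$ satisfies $q\ge g$ for $\|x\|\ge R$. Define

$$\varphi=\Big(1-\vartheta\big(\tfrac13(\|x\|^2/R^2-1)\big)\Big)(g-q),\qquad\tilde g=q+\varphi.$$

Then $\tilde g=g$ for $\|x\|\le R$, and $\tilde g\ge g$ everywhere. The function $\varphi$ vanishes for $\|x\|\ge2R$, and $L_p(\varphi)\le c_2$.

Apply Theorem 1 with resolution $\delta/8R$ to $c_2^{-1}(8R)^{-\nu}\varphi$, regarded as a function of $u=\frac x{8R}+\frac12\mathbf 1$. If $\tilde F$ is the resulting quartic, put

$$F(x,\xi)=q(x)+c_2(8R)^\nu\tilde F\big(u,\ (8R)^{-\nu/4}\xi\big).$$

Then $L_3(F)\le B_0$ for an integer $B_0\le B$. The estimates of Theorem 1 are invariant under this scaling, up to the factor $c_2$. So they hold for $F$ and $\tilde g$ with the parameters $\delta$ and $\rho$.

Choose a power of two $\delta\ge\epsilon^{1/p}/C$ so small that the error in the $m$th derivative in Item 2 is at most $\frac18\epsilon^{(\nu-m)/p}$, and the error in Item 4 is at most $\frac\epsilon8$. Item 4 gives a point $\xi^0$ with $F(0,\xi^0)\le f(0)+\frac\epsilon4$. Also $\inf F\ge f(0)-1-\frac\epsilon8$. Hence

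$$F_0(y)=\tfrac12F\big((0,\xi^0)+y/B_0\big)$$

belongs to $\mathcal Q$.

Let $\epsilon_0$ be the largest power of two not exceeding $t\rho^3/2B_0$, where $t=1/B$ is sufficiently small. An $\epsilon_0$-solution gives a point $(x,\xi)$ with

$$\|F'(x,\xi)\|\le t\rho^3,\qquad F(x,\xi)\le f(0)+\tfrac\epsilon2.$$

Then $\tilde g(x)\le f(0)+\epsilon$. So $\|x\|<R$ and $f(x)\le f(0)+\epsilon$. Since $\rho^3\le\delta^p$, Items 2 and 3 give

$$\|f'(x)\|\le\tfrac\epsilon4+\tfrac\epsilon8+Bt\delta^p\le\epsilon.$$

For a second-order solution we also have $F''\succeq-Bt^{2/3}\rho^2I$. By Item 3 and the identity $\rho^4/\delta^2=\delta^{p-1}$, this implies $\hat f''(x)\succeq-Bt^{2/3}\delta^{p-1}I$. Hence $f''(x)\succeq-\epsilon^{(p-1)/p}I$.

For $p=3$ we have proved $a_3\le a_Q$. The inclusions of the classes give $a_Q\le a_p\le a_3$ for all $p\ge3$. □

For example, suppose that the fourth-order method of [7] could be run with polynomial work per iteration, even only on quartics. Then $a_Q\le\frac54$. Theorem 2 would give the exponent $\frac{15}8$ for all functions with Lipschitz continuous gradient, and $\frac{45}{32}$ for all functions with Lipschitz continuous Hessian.

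### 4.2. Second-order points and local search

For second-order solutions the last implication has a converse. We obtain it through the *local search problem* [16]. Its data are circuits of size $s$ for two maps $S:V\to V$ and $U:V\to\{0,\dots,T\}$, where $V=\{-1,1\}^m$. A solution is any $v$ with $U(S(v))\le U(v)$. Let $\theta\in[0,1]$ be the infimum of the numbers $a$ for which it can be solved in time $\mathrm{poly}(s)\,T^a$.

The first lemma is a deterministic form of the bound in [14]. Its proof uses the convexity region of a cubic, as in [3].

**Lemma 7.** *Finding a second-order $\epsilon$-solution for $F\in\mathcal Q$ reduces in time $B$ to local search with $T=O(\epsilon^{-4/3})$.*

*Proof.* Let $r$ be the largest power of two not exceeding $\frac12\epsilon^{1/3}$. We claim that, given $x$, we can compute in polynomial time a point $x_+$ with $\|x_+-x\|\le3r$ such that either $F(x_+)\le F(x)-\frac14r^4$, or

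$$F(x_+)\le F(x)+r^4,\qquad\|F'(x_+)\|\le5r^3,\qquad F''(x_+)\succeq-3r^2I. \tag{4.1}$$

If $\langle F''(y)e,e\rangle\le-r^2$ and $\|e\|=1$, then one of the points $y\pm re$ has value at most $F(y)-\frac{11}{24}r^4$. So we may assume that $F''(x)\succeq-r^2I$.

Let $q(h)$ be the cubic Taylor polynomial of $F$ at $x$. The set

$$\Omega=\{h:\ \|h\|\le r,\ q''(h)\succeq-2r^2I\}$$

is convex. It contains a ball around the origin whose radius has polynomial bit length. The function $q(h)+2r^2\|h\|^2$ is strongly convex on $\Omega$. Its minimizer $h$ can be approximated by the ellipsoid method [12], and $F(x+h)\le F(x)-r^2\|h\|^2$.

If $\|h\|=r$, we have the required decrease. If the matrix constraint is active, then $F''(x+h)$ has an eigenvalue at most $-\frac32r^2$, and we step along its eigenvector. Otherwise $q'(h)=-4r^2h$, and $x+h$ satisfies (4.1). All inequalities have slack. So we can round these candidates to a grid of mesh $2^{-B}$ and test them. This proves the claim.

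Call a pair $(k,x)$, with $x$ in the grid, *valid* if $\|x\|\le3rk$ and $F(x)\le F(0)-\frac k4r^4$. Then $k\le4r^{-4}$. Put $U=k+1$ on valid pairs and $U=0$ elsewhere. Let $S$ send invalid pairs to $(0,0)$. Let it send a valid pair to $(k+1,x_+)$ in the case of decrease, and to itself otherwise. A solution of this instance is a valid pair satisfying (4.1). □

The next construction is a hierarchical version of the chain functions of [8].

**Lemma 8.** *Local search reduces in polynomial time to finding a second-order $\epsilon$-solution on $\mathcal C_2$, with $\epsilon\ge T^{-2/3}/B$.*

*Proof.* Redefine $S(v)=v$ on solutions. Let $V_t$ consist of the solutions and of all $v$ with $U(v)\ge t$. Then $V_0=V$ and $S(V_t)\subset V_{t+1}$. For $t>T$, the set $V_t$ contains only solutions.

*Construction.* Put $N=\lceil\log_2(T+2)\rceil+1$, and let $K\le N$ be the least integer with $N^K>T$. Take the complete $N$-ary tree of height $K$, and number its leaves $1,2,\dots$ from left to right. For a node $J$, let $t(J)$ be its last leaf.

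A node $J$ of height $j$ has weight $w_J=w_j=(N+1)^j$. Note that $w_K\le BT$. The node also has a *register* $y_J\in R^m$. Nodes with the same height and the same position among their siblings share a register. So there are only $NK+1$ registers.

In this proof, put

$$\alpha(u)=1-\vartheta(4u-2),\qquad\beta(u)=1-\vartheta(8u-1),\qquad\gamma(u)=(1-u)_+^4.$$

Let $\alpha_J=\sum_{v\in V_{t(J)}}\alpha(\|y_J-v\|^2)$, and define $\beta_J$ and $\gamma_J$ in the same way. Each sum has at most one nonzero term. Let $G_J$ be the product of the factors $1-\alpha_I$ over the proper ancestors $I$ of $J$, and of the factors $\beta_I$ over the left siblings $I$ of $J$ and of its ancestors.

Each node has a target $\pi_J$. For an inner node with last child $I$, it is $\sum_{v\in V_{t(I)}}\beta(\|y_I-v\|^2)\,v$. For a leaf $t>1$, we use the highest node $I$ with $t(I)=t-1$, and replace the last factor $v$ by $S(v)$. For the first leaf, the target is $S(\mathbf 1)$.

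Let $\psi$ be an elementary function with $\psi(t)=t$ on $[-2,2]$ and $|\psi'|\le1$. For a small $\mu=1/B$, define $g=\mu P-R$, where

$$R=\sum_Jw_JG_J\Big(\alpha_J+\frac{\gamma_J}N\Big),\qquad P=\sum_{\text{registers}}\frac{w_j}2\|y\|^2-\sum_Jw_JG_J(1-\alpha_J)\langle\psi(y_J),\pi_J\rangle.$$

If $\beta_J>0$, then $\alpha_J=1$. So at most one node of each height has $G_J(1-\alpha_J)\ne0$, and $g$ can be evaluated by descending from the root. The terms belonging to nodes of height $j$ involve only registers of height at least $j-1$. Their sum and its derivatives up to order three are bounded by $Bw_j$.

The function $R$ is the value at the root of the recursion

$$R_J=w_J\Big(\alpha_J+\frac{\gamma_J}N\Big)+(1-\alpha_J)\sum_l\beta_{J_1}\cdots\beta_{J_{l-1}}R_{J_l},$$

where the $J_l$ are the children of $J$. By induction, $0\le R_J\le w_J(1+\frac1N)$, and the last sum is at most $w_J$. Therefore $R$ is nondecreasing in every $\alpha_J$ and $\beta_J$.

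*Stationary points.* Assume that, for each register of height $j$, the partial gradient of $g$ has norm at most $\frac14\mu w_j$, and the partial Hessian is at least $-\frac12\mu w_j$. We show that the signs of the root register form a solution.

Call $J$ *reached* if $G_J\equiv1$ near our point. Let $J$ be reached, and let another node $J'$ share its register. Then $J$ and $J'$ have proper ancestors $I$ and $I'$ that are distinct siblings. If $I'$ is on the left, then $\alpha_{I'}\equiv1$. Otherwise $\beta_I\equiv0$. In both cases $G_{I'}(1-\alpha_{I'})\equiv0$, and this product is a factor of every term involving $J'$. So we can ignore $J'$.

Let $u$ be the squared distance from $y_J$ to $V_{t(J)}$. If $\frac18\le u\le\frac34$, the gradients of $\alpha_J,\beta_J,\gamma_J$ have the same direction. By monotonicity,

$$\|R'_{y_J}\|\ge\frac{w_J}N\cdot8(1-u)^3\sqrt u\ge\frac{w_J}{25N}.$$

Since $\|P'_{y_J}\|\le Bw_J$, this is impossible for small $\mu$. Thus a reached node is either *closed* ($u<\frac18$) or *open* ($u>\frac34$). The root is reached. If it is closed, we are done.

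Otherwise, take a reached open node $J$ of least height. Its children, if any, are successively reached and closed. If $J$ is a leaf $t>1$, the node used in its target is a left sibling of $J$ or of an ancestor. In all cases $\pi_J\equiv v\in V_{t(J)}$ near our point. As a function of $y=y_J$, we then have locally

$$g/w_J=\mu\big(\tfrac12\|y\|^2-\langle\psi(y),v\rangle\big)-\gamma_J/N+\text{const}.$$

If $u\ge1$, the gradient of this expression has norm at least $\mu$, a contradiction. So $e=1-u\in(0,\frac14)$. Let $\bar v$ be the nearest point of $V_{t(J)}$. The gradient is $\mu(y-v)+8e^3(y-\bar v)/N$, and $\|y-v\|>\frac34$. Hence $\mu\le16e^3/N$. The second derivative in the direction of $y-\bar v$ is

$$\mu+(8e^3-48e^2u)/N\le-30e^2/N<-\mu.$$

This is again a contradiction.

*Scaling.* Write each register of height $j$ as $y=x/d_j$, where $d_j$ is a power of two with $w_j/w_K\le d_j^3\le8w_j/w_K$. Then $f=g/(Bw_K)$ belongs to $\mathcal C_2$. At a second-order $\epsilon$-solution, the partial gradients of $g$ are at most $Bw_j\epsilon w_K^{2/3}$. The partial Hessians are at least $-Bw_j(\epsilon w_K^{2/3})^{1/2}$. So $\epsilon=T^{-2/3}/B$ suffices. □

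**Theorem 3.** *We have $\bar a_2=\frac32\theta$, and $\bar a_p=\bar a_Q=\frac43\theta$ for every $p\ge3$.*

*Proof.* Lemma 8, Theorem 2 and Lemma 7 give

$$\tfrac32\theta\le\bar a_2\le\tfrac98\bar a_Q\le\tfrac98\cdot\tfrac43\theta.$$

So all these inequalities are equalities. By Theorem 2, $\bar a_p=\bar a_Q$ for $p\ge3$. □

Thus, for the optimality measure of [19], the exponent $\frac32$ of the cubic Newton method can be improved if and only if the exponent $\frac43$ can be improved for quartic polynomials.

## 5. Discussion

If we count evaluations, the exponents $(p+1)/p$ decrease to one, and a quartic polynomial is determined by a single fourth-order evaluation. If we count time, quartics are exactly as hard as general functions with Lipschitz continuous third derivative. Proposition 1 shows why the same lifting cannot reach the orders one and two without loss of accuracy.

Theorem 1 concerns the whole graph of $f$, so it is not tied to one notion of solution. For example, suppose that $f$, after adding a quartic, is gradient dominated in the sense of [19]:

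$$f-\min f\le\tau\|f'\|^\alpha.$$

By Items 2 and 3, every point with $\|F'\|\le\rho^3/B$ is then within $\tau(C\delta^p)^\alpha+C\delta^{p+1}$ of the global minimum of $F$. Constraints on $x$ can be kept as well, since the lifting leaves these variables unchanged.

Let us also state what is not proved. We do not determine $a_Q$ or $\theta$. Both vanish if P = NP, so a positive lower bound would separate these classes. The converse in Section 4.2 is limited to second-order solutions, and we do not know whether the two inequalities in (1.1) are equalities. Finally, the polynomials hidden in $B$ have high degree. The results therefore concern the exponent of $1/\epsilon$ when polynomial overhead is allowed. They do not exclude gains from high-order models in fixed dimension or on structured problems.
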